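\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\EP}{\mathrm{EP}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Chi-Square Limit of the Expectile Periodogram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Chen, Li, Zhu, and Gao that the ordinates of the expectile periodogram (EP) are asymptotically independent scaled chi-square variables. The normal equation of expectile regression (ER) is written exactly as a linear system whose weights are secant slopes of the derivative of the loss. These slopes are bounded away from zero for every sample, which gives the root-$n$ rate at once, and a variance bound for an average of indicators identifies the limit of the system. The proof needs no expansion of the objective function, no convexity lemma, and no covariance inequality for mixing processes. It covers the full theorem, with Lipschitz continuity of the marginal distribution function weakened to continuity at one point. Convergence of the mean of the EP and its joint limit at several expectile levels follow as by-products.
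\end{abstract}

\end{frontmatter}

\section{Introduction}
Much of frequency-domain inference for time series rests on one fact: for a weakly dependent process, the ordinates of the ordinary periodogram (PG) behave in large samples like independent scaled chi-square variables \citep{brockwell1991}. Since the PG comes from a least squares fit of a sinusoid, each change of loss function produces a new periodogram. The absolute loss gives the Laplace periodogram \citep{li2008}, and the check loss gives the quantile periodogram \citep{li2012}. \cite{chen2024} used the expectile regression (ER) of \cite{newey1987} to define the expectile periodogram (EP), and their main result, Theorem~1, is the chi-square limit for this statistic. \cite{chensong2026} obtained the corresponding limit for an asymmetric Huber loss.

The only proof of the EP theorem known to us is the original one. It takes the route developed for the absolute and check losses \citep{pollard1991,knight1998}: the objective function is approximated by a quadratic on the $n^{-1/2}$ scale, and convexity carries the approximation over to the minimizer; see also \cite{hjort1993}. For a scalar expectile of independent observations, \cite{holzmann2016} derived a linear representation from a general theorem on M-estimators. They showed that continuity of the distribution function at the expectile suffices, because the remainder involves only observations near the kink of the score. \cite{fernandes2026} obtained such a representation for expectiles of standardized residuals.

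An older route applies the mean value theorem to the estimating equation \citep{cramer1946}. It is usually associated with smooth scores, although \cite{yohai1979} worked with difference quotients of a monotone score in linear models. Bounding an estimation error by the size of the score is a standard use of strong convexity; see, for example, \cite{elkaroui2013}. For the expectile score, upper and lower bounds on the secant slopes appear in \cite{gu2016}. Closest in technique is the work of \cite{lee2026}, who combined these bounds with a bound on crossings of the kink to study a stochastic-gradient recursion for a scalar expectile.

These ingredients are not new. Our contribution is to show that, applied to the normal equation at the ER solution itself, they reduce the EP theorem to one exact identity, two elementary moment bounds, and the classical covariance calculation for a Fourier transform. Section~\ref{sec:def} recalls the definitions. Section~\ref{sec:asy} states the theorem and two consequences, and compares the two proofs. Section~\ref{sec:con} concludes, and the appendix contains the proofs.

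\section{Expectile Periodogram and Expectile Spectrum}\label{sec:def}
The definitions in this section are those of \cite{chen2024}. Throughout, $I(\cdot)$ is the indicator function and $\|\cdot\|$ is the Euclidean norm or the associated operator norm.

\subsection{Expectile Periodogram}
Fix $\alpha\in(0,1)$. The expectile loss and its derivative, the score, are
$$
\rho_\alpha(u):=|\alpha-I(u<0)|\,u^2,\qquad \dot\rho_\alpha(u)=2|\alpha-I(u<0)|\,u .
$$
For observations $y_1,\ldots,y_n$ and a Fourier frequency $\omega_\nu:=2\pi\nu/n\in(0,\pi)$, $\nu\in\mathbb{Z}$, put $\bx_{nt}(\omega_\nu):=[1,\cos(\omega_\nu t),\sin(\omega_\nu t)]^\top$ and
$$
[\hat\beta_1,\hat\beta_2,\hat\beta_3]^\top:=\arg\min_{\bm\beta\in\mathbb{R}^3}\sum_{t=1}^n\rho_\alpha\big(y_t-\bx_{nt}(\omega_\nu)^\top\bm\beta\big).
$$
The expectile discrete Fourier transform (EDFT) and the EP are, respectively,
$$
z_n(\omega_\nu,\alpha):=\frac n2(\hat\beta_2-i\hat\beta_3),\qquad
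\EP_n(\omega_\nu,\alpha):=n^{-1}|z_n(\omega_\nu,\alpha)|^2=\frac n4(\hat\beta_2^2+\hat\beta_3^2).
$$

\subsection{Expectile Spectrum}
From now on, $\{y_t\}$ is strictly stationary, with marginal distribution function $F$ and $\E\{y_t^2\}<\infty$. Its $\alpha$-expectile $\mu(\alpha)$ minimizes $\E\{\rho_\alpha(y_t-\mu)\}$ over $\mu$. Equivalently, the process
$$
\xi_t(\alpha):=\dot\rho_\alpha(y_t-\mu(\alpha))
$$
has mean zero. When its autocovariance function (ACF) $\gamma(\tau,\alpha):=\E\{\xi_{t+\tau}(\alpha)\xi_t(\alpha)\}$ is absolutely summable, it has the continuous spectrum
$$
h(\omega,\alpha):=\sum_{\tau=-\infty}^{\infty}\gamma(\tau,\alpha)e^{-i\omega\tau}.
$$
The expectile spectrum is $g(\omega,\alpha):=\eta^2(\alpha)h(\omega,\alpha)$, where
\begin{equation}\label{eta}
\eta^{-1}(\alpha):=2\alpha\{1-F(\mu(\alpha))\}+2(1-\alpha)F(\mu(\alpha)).
\end{equation}

\section{Asymptotic Analysis}\label{sec:asy}
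\subsection{Large Sample Theory}
Fix $q\ge1$, let $0<\omega_{\nu_1}<\cdots<\omega_{\nu_q}<\pi$ be Fourier frequencies depending on $n$, and set
$$
\bm\zeta_{jn}(\alpha):=n^{-1/2}\sum_{t=1}^n\xi_t(\alpha)\,\bx_{nt}(\omega_{\nu_j}),\qquad j=1,\ldots,q .
$$
We use three conditions.
\begin{itemize}
\item[C1.] $F$ is continuous at $\mu(\alpha)$.
\item[C2.] $\{y_t\}$ is strongly mixing. That is, $a_\tau\to0$ as $\tau\to\infty$, where $a_\tau$ ($\tau\ge0$) is the supremum of $|\Pr(G\cap H)-\Pr(G)\Pr(H)|$ over all $t$, all $G\in\sigma(y_s:s\le t)$, and all $H\in\sigma(y_s:s\ge t+\tau)$.
\item[C3.] The vectors $\bm\zeta_{1n}(\alpha),\ldots,\bm\zeta_{qn}(\alpha)$ converge jointly in distribution to a centered normal law, whose covariance matrix is the limit of their joint covariance matrices.
\end{itemize}

\noindent
\textbf{Theorem 1} (Expectile Periodogram). {\it Suppose that (C1)--(C3) hold, that the ACF $\gamma(\cdot,\alpha)$ is absolutely summable, and that $\omega_{\nu_j}\to\lambda_j$ for $j=1,\ldots,q$. Then, as $n\to\infty$,
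\begin{equation}\label{main}
\{\EP_n(\omega_{\nu_j},\alpha)\}_{j=1}^q\xrightarrow{D}\{g(\lambda_j,\alpha)\,\chi^2_{2,j}/2\}_{j=1}^q,
\end{equation}
where the $\chi^2_{2,j}$ are independent and each has the chi-square law with two degrees of freedom.}

\medskip
The proof occupies Appendices A.1 and A.2.

\medskip
\noindent
{\bf Remark 1:} Theorem 1 of \cite{chen2024} is the case in which, in addition, $F$ is Lipschitz continuous, $q>1$, $0<\lambda_1<\cdots<\lambda_q<\pi$, and $h(\lambda_j,\alpha)>0$ for all $j$. Conditions (C2) and (C3) are their conditions of the same names. In particular, the central limit theorem (C3) is a hypothesis of the original theorem as well.

\subsection{Properties of the Expectile Periodogram}
The proof has two further consequences, established in Appendix A.3. The first is the asymptotic unbiasedness stated by \cite{chen2024}. Passing from (\ref{main}) to expectations requires uniform integrability, which the proof supplies without further assumptions.

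\medskip
\noindent
\textbf{Corollary 1} (Asymptotic Mean). {\it Under the hypotheses of Theorem 1, $\E\{\EP_n(\omega_{\nu_j},\alpha)\}\to g(\lambda_j,\alpha)$ for each $j$.}

\medskip
The second is the joint limit at several levels, which \cite{chen2024} proposed for future work. Given $\alpha_1,\ldots,\alpha_L\in(0,1)$, let $\gamma_{ll'}(\tau):=\E\{\xi_{t+\tau}(\alpha_l)\xi_t(\alpha_{l'})\}$.

\medskip
\noindent
\textbf{Corollary 2} (Multiple Expectile Levels). {\it Suppose that (C2) holds, that (C1) holds at each $\alpha_l$, and that (C3) holds jointly for all the $\bm\zeta_{jn}(\alpha_l)$. If every $\gamma_{ll'}$ is absolutely summable and $\omega_{\nu_j}\to\lambda_j$, then
$$
\{\EP_n(\omega_{\nu_j},\alpha_l)\}_{j,l}\xrightarrow{D}\{\eta^2(\alpha_l)|Z_{jl}|^2\}_{j,l},
$$
where the vectors $[Z_{j1},\ldots,Z_{jL}]^\top$, $j=1,\ldots,q$, are independent, centered, and complex normal, with $\E\{Z_{jl}Z_{jl'}\}=0$ and $\E\{Z_{jl}\overline{Z_{jl'}}\}=\sum_\tau\gamma_{ll'}(\tau)e^{-i\lambda_j\tau}$.}

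\subsection{Comparison with the Convexity Argument}
The difficulty in Theorem 1 is to show that the ER solution is asymptotically linear in $\{\xi_t(\alpha)\}$. \cite{chen2024} do this in three stages, each of which is removed or reduced here.

First, they expand the increment of the loss in four sign cases and evaluate the mean of the remainder case by case. Here the loss is not expanded. The score equation is the exact identity (\ref{exact}), which has no remainder.

Second, they bound the variance of the summed remainders by separating short lags from long ones and applying a covariance inequality for mixing processes. Here (C2) is applied only to the events $\{y_t<\mu(\alpha)\}$, and for events the required covariance bound is the definition of $a_\tau$.

Third, they appeal to the argument of \cite{pollard1991}, in which convexity makes a pointwise approximation uniform on compact sets and then confines the minimizer. The first two stages could be written more compactly, but an approximation of the objective function must still be transferred to its minimizer. Here that stage disappears, because (\ref{exact}) is already a statement about the minimizer. The same identity gives the root-$n$ rate, so the separate consistency proof that usually precedes a mean value argument is not needed either.

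\section{Conclusion}\label{sec:con}
We have proved the chi-square limit of the EP using only the inequalities of Markov and Chebyshev, Slutsky's lemma, and the continuous mapping theorem. The simplification comes from the fact that the expectile score is continuous and piecewise linear with two positive slopes. The score of the check loss is a step function, so the argument does not apply to the quantile periodogram.

Two directions lie outside this paper. The constant in (\ref{bound}) grows without bound as $\alpha$ approaches $0$ or $1$, so extreme levels need a finer analysis. The smoothed EP involves a growing number of frequencies, which (C3) does not cover.

\section*{Appendix A}
We omit the argument $\alpha$ from $\mu$, $\eta$, $\xi_t$, $\gamma$, $h$, and $\bm\zeta_{jn}$, and write $m:=\min(\alpha,1-\alpha)$.

\subsection*{A.1 Lemma and Proof}
The trigonometric form of the regressors plays no part in this step. Let $\bx_t=\bx_{nt}\in\mathbb{R}^p$ be deterministic vectors with first entry $1$. Suppose there are constants $B,\kappa>0$ such that $\|\bx_t\|\le B$ and all eigenvalues of $\bD_n:=n^{-1}\sum_{t=1}^n\bx_t\bx_t^\top$ are at least $\kappa$. Then $\sum_{t=1}^n\rho_\alpha(y_t-\bx_t^\top\bm\beta)$ is differentiable, strictly convex, and coercive in $\bm\beta$, so it has a unique minimizer $\hat{\bm\beta}_n$. Put
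$$
\bb_n:=\hat{\bm\beta}_n-[\mu,0,\ldots,0]^\top,\qquad \bm\zeta_n:=n^{-1/2}\sum_{t=1}^n\xi_t\bx_t .
$$

\noindent
\textbf{Lemma 1} (Linearization). {\it For every sample,
\begin{equation}\label{bound}
\sqrt n\,\|\bb_n\|\le\|\bm\zeta_n\|/(2m\kappa).
\end{equation}
If (C1) and (C2) hold and $\bm\zeta_n=O_P(1)$, then $\sqrt n\,\bb_n=\eta\,\bD_n^{-1}\bm\zeta_n+o_P(1)$.}

\medskip
\noindent
{\bf Proof}. Let $U_t:=y_t-\mu$. The score $\dot\rho_\alpha$ is the integral of the step function $w(u):=2|\alpha-I(u<0)|$, which takes values in $[2m,2]$. Hence
$$
\dot\rho_\alpha(U_t)-\dot\rho_\alpha(U_t-\bx_t^\top\bb_n)=s_t\,\bx_t^\top\bb_n,
\qquad s_t:=\int_0^1w(U_t-r\,\bx_t^\top\bb_n)\,dr\in[2m,2].
$$
Multiply by $n^{-1/2}\bx_t$ and sum over $t$. The normal equation $\sum_t\dot\rho_\alpha(U_t-\bx_t^\top\bb_n)\bx_t=\mathbf 0$ leaves
\begin{equation}\label{exact}
\bm\zeta_n=\bA_n\sqrt n\,\bb_n,\qquad \bA_n:=n^{-1}\sum_{t=1}^ns_t\,\bx_t\bx_t^\top .
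\end{equation}
Since $s_t\ge2m$, all eigenvalues of the symmetric matrix $\bA_n$ are at least $2m\kappa$. This proves (\ref{bound}).

Under the remaining hypotheses, (\ref{bound}) gives $\sqrt n\,\bb_n=O_P(1)$. We show that both terms on the right of
$$
\bA_n-\eta^{-1}\bD_n=n^{-1}\sum_{t=1}^n\{s_t-w(U_t)\}\bx_t\bx_t^\top+n^{-1}\sum_{t=1}^n\{w(U_t)-\eta^{-1}\}\bx_t\bx_t^\top
$$
are $o_P(1)$.

Because $w$ is constant on each side of zero, $s_t=w(U_t)$ unless $|U_t|\le B\|\bb_n\|$. For any $\varepsilon>0$, the expected norm of the first term is therefore at most
$$
2B^2\big[\Pr\{|U_1|\le\varepsilon\}+\Pr\{B\|\bb_n\|>\varepsilon\}\big].
$$
This tends to zero on letting $n\to\infty$ and then $\varepsilon\to0$, by $\bb_n=o_P(1)$ and (C1).

Next, $w(U_t)=2\alpha+2(1-2\alpha)I(y_t<\mu)$. Thus $\E\{w(U_t)\}=\eta^{-1}$ by (\ref{eta}) and (C1), and $|\Cov\{w(U_t),w(U_{t+\tau})\}|\le4a_\tau$ by the definition of $a_\tau$. Each entry of the second term then has mean zero and variance at most $8B^4n^{-1}\sum_{\tau=0}^{n-1}a_\tau$, which tends to zero by (C2).

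Consequently, (\ref{exact}) reads $\bm\zeta_n=\eta^{-1}\bD_n\sqrt n\,\bb_n+o_P(1)$. Multiplying by $\eta\bD_n^{-1}$, whose norm is at most $\eta/\kappa$, proves Lemma 1. \hfill$\square$

\subsection*{A.2 Proof of Theorem 1}
At a Fourier frequency $\omega\in(0,\pi)$ we have $\sum_{t=1}^ne^{i\omega t}=\sum_{t=1}^ne^{2i\omega t}=0$, so the trigonometric regressors give $\bD_n=\operatorname{diag}\{1,1/2,1/2\}$. Also, $\bm\zeta_{jn}=O_P(1)$ by (C3). Lemma 1 applies with $B=\sqrt2$ and $\kappa=1/2$, and its second and third coordinates give
\begin{equation}\label{edft}
n^{-1/2}z_n(\omega_{\nu_j},\alpha)=\eta\,d_n(\omega_{\nu_j})+o_P(1),\qquad d_n(\omega):=n^{-1/2}\sum_{t=1}^n\xi_te^{-i\omega t}.
\end{equation}
The real and imaginary parts of $d_n(\omega_{\nu_j})$ are, up to sign, coordinates of $\bm\zeta_{jn}$. By (C3), the $d_n(\omega_{\nu_j})$ converge jointly in distribution to variables $Z_j=X_j+iY_j$, where the $X_j$ and $Y_j$ are centered and jointly normal, and the second moments converge as well.

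These moments are found by the classical calculation. For integer multiples $\omega,\omega'\in(-\pi,\pi)$ of $2\pi/n$,
$$
\E\{d_n(\omega)\overline{d_n(\omega')}\}=\sum_{\tau=-\infty}^\infty\gamma(\tau)e^{-i\omega\tau}\;n^{-1}\sum_{\substack{1\le t\le n\\ 1\le t+\tau\le n}}e^{-i(\omega-\omega')t}.
$$
Extending the inner sum to all $1\le t\le n$ adds $\min(|\tau|,n)$ terms of modulus one and makes it equal to $nI(\omega=\omega')$. By dominated convergence,
\begin{equation}\label{cov}
\left|\E\{d_n(\omega)\overline{d_n(\omega')}\}-h(\omega)I(\omega=\omega')\right|\le\sum_{\tau=-\infty}^\infty|\gamma(\tau)|\min(|\tau|/n,1)\to0 .
\end{equation}
Take $\omega=\omega_{\nu_j}$ and $\omega'=\pm\omega_{\nu_k}$. Since $\overline{d_n(-\omega)}=d_n(\omega)$ and $h$ is continuous,
$$
\E\{Z_j\overline{Z_k}\}=h(\lambda_j)I(j=k),\qquad \E\{Z_jZ_k\}=0 .
$$
Adding and subtracting these equations shows that $X_1,Y_1,\ldots,X_q,Y_q$ are uncorrelated, hence independent, and that $X_j$ and $Y_j$ have variance $h(\lambda_j)/2$. By (\ref{edft}), Slutsky's lemma, and the continuous mapping theorem, the ordinates $\EP_n(\omega_{\nu_j},\alpha)$ converge jointly in distribution to $\eta^2(X_j^2+Y_j^2)$, $j=1,\ldots,q$. This is the law on the right of (\ref{main}). \hfill$\square$

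\subsection*{A.3 Proofs of Corollaries 1 and 2}
For Corollary 1 we use the following fact \citep[Theorems 3.5 and 3.6]{billingsley1999}: if $T_n$ and $T$ are nonnegative and integrable and $T_n\xrightarrow{D}T$, then $\E\{T_n\}\to\E\{T\}$ if and only if $\{T_n\}$ is uniformly integrable. By this fact and (C3), the sequence $\|\bm\zeta_{jn}\|^2$ is uniformly integrable. By (\ref{bound}) with $\kappa=1/2$,
$$
\EP_n(\omega_{\nu_j},\alpha)\le\|\bm\zeta_{jn}\|^2/(4m^2),
$$
so the EP ordinates are uniformly integrable too. Their means therefore converge to the mean of the limit in (\ref{main}), which is $g(\lambda_j,\alpha)$. \hfill$\square$

\medskip
For Corollary 2, let $d_{nl}$ denote $d_n$ at level $\alpha_l$. Relation (\ref{edft}) holds at each level. By the joint form of (C3), the $d_{nl}(\omega_{\nu_j})$ converge in distribution, together with their second moments, to centered jointly normal variables $Z_{jl}$. The derivation of (\ref{cov}) applies to $\E\{d_{nl}(\omega)\overline{d_{nl'}(\omega')}\}$ with $\gamma_{ll'}$ in place of $\gamma$, and gives
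$$
\E\{Z_{jl}\overline{Z_{kl'}}\}=I(j=k)\sum_{\tau=-\infty}^{\infty}\gamma_{ll'}(\tau)e^{-i\lambda_j\tau},\qquad \E\{Z_{jl}Z_{kl'}\}=0 .
$$
The vectors belonging to different $j$ are thus independent, and taking squared moduli in (\ref{edft}) completes the proof. \hfill$\square$

\end{document}
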